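# Recouple and Differentiate: A Short Proof of the Spherical Reflow Straightening Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflow on the hypersphere is the basis of ReSFlow, a one-step generator for categorical data due to Jia et al. Their main theorem states that $N$ rounds of reflow straighten the trajectories at rate $O(1/N)$. Its one substantial ingredient is marginal preservation, which is normally derived from a uniqueness theorem for the continuity equation. We prove the theorem, with the same hypotheses and constant, by pairing the interpolation optimally with the flow at a single time and differentiating their mean squared distance there. The proof uses no partial differential equation, test function, smoothing or time discretization. It also avoids the spatial derivative of the flow, which the original proof uses and which need not exist. Separately, we show that under the same hypotheses every round after the first is exactly straight.

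## 1 Introduction

Rectified flow [2] joins paired samples by straight paths, averages the velocities of these paths into a vector field, and lets the resulting ODE define a new pairing. Repeating this operation, called reflow, straightens the trajectories and makes sampling cheap. Jia et al. [1] carry it out on the sphere, where the square-root map places categorical distributions, and prove that the straightness defects of all rounds sum to at most the initial transport cost.

However, the bound depends on the ODE having the same marginals as the interpolation, and this is where the work lies. The usual route shows that both families of marginals solve one continuity equation and then proves, or cites, uniqueness for that equation. For a field that is only Lipschitz, as in [1], the standard uniqueness proofs need a smoothing argument or the superposition principle [3].

For a Lipschitz ODE, by contrast, uniqueness takes one line: differentiate the squared distance between two solutions and apply Grönwall's inequality. *Can that line prove marginal preservation directly?*

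The obstacle is that an interpolation path obeys the ODE only on average. It drifts away from the ODE trajectory with the same starting point, so the distance between the two does not stay zero.

We remove the obstacle by choosing the pairing anew at each time. The ODE particle is drawn from the current position of the interpolation particle and from nothing else. It then carries no further information about the velocity, which can be replaced by its conditional mean, and the one-line argument applies. The rate follows by the telescoping identity of Liu, Gong and Liu [2]. The whole proof consists of Section 3.2 and the short proof of Theorem 3.3.

## 2 Preliminaries

**Notations.** Let $M=\mathbb S^{K-1}\subset\mathbb R^K$. Inner products, norms and conditional expectations are taken in $\mathbb R^K$. The geodesic distance $d(x,y)=\arccos\langle x,y\rangle$ is the least length of a curve in $M$ from $x$ to $y$. We write $A\sim B$ when $A$ and $B$ have the same law.

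### 2.1 Spherical Interpolation

Let $(X_0,X_1)$ be a random pair in $M$ with $X_1\ne-X_0$ almost surely. Its *interpolation* $(X_t)_{t\in[0,1]}$ runs along the shorter great-circle arc from $X_0$ to $X_1$ at constant speed, so
$$\|\dot X_t\|=d(X_0,X_1)\le\pi. \tag{1}$$

**Definition 2.1 (Rectifiability).** The pair is *rectifiable* if there are a tangent field $v_t(x)$, continuous on $M\times[0,1]$, and a constant $L$ such that, for all $t\in[0,1]$ and $x,y\in M$,
$$v_t(X_t)=\mathbb E[\dot X_t\mid X_t]\ \text{ a.s.},\qquad \|v_t(x)-v_t(y)\|\le L\|x-y\|. \tag{2}$$

This is the hypothesis of [1, Definitions D.2 and D.3]. The Lipschitz condition there is local in $x$ and uniform in time, which is equivalent because $M\times[0,1]$ is compact.

### 2.2 Rectified Flow and Reflow

By the Picard–Lindelöf theorem, exactly one solution of $\dot z_s=v_s(z_s)$ on $[0,1]$ passes through a given point of $M$ at a given time, and it depends continuously on that point. The *rectified flow* $Z$ is the solution with $Z_0=X_0$. As in [1], the transport cost, velocity variance and excess energy are
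$$
\begin{aligned}
C(X_0,X_1)&=\mathbb E\,d(X_0,X_1)^2,\\
V(X_0,X_1)&=\int_0^1\mathbb E\|\dot X_t-v_t(X_t)\|^2\,dt,\\
S(Z)&=\int_0^1\mathbb E\|\dot Z_t\|^2\,dt-C(Z_0,Z_1).
\end{aligned}
$$
All three are nonnegative. For $S$, this follows from $d(Z_0,Z_1)\le\int_0^1\|\dot Z_t\|\,dt$ and Cauchy–Schwarz.

*Reflow* starts from $(Z_0^0,Z_1^0)=(X_0,X_1)$ and takes $Z^{k+1}$ to be the rectified flow of $(Z_0^k,Z_1^k)$. Earlier work is discussed in Appendix A.

## 3 Method

We first explain why the original argument needs an extra step, and then give the argument that replaces it. Apart from Picard–Lindelöf and conditioning, we use two textbook facts:

- The probability measures on a compact metric space form a weakly compact set.
- A Lipschitz function on an interval is differentiable almost everywhere and is the integral of its derivative.

### 3.1 Why the Test-Function Argument Needs More Smoothness

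Write $Z_t=\Phi_t(X_0)$. The proof in [1] takes the gradient of a transported test function $h\circ\Phi_t\circ\Phi_s^{-1}$, on the grounds that $\Phi_t$ is a $C^1$ diffeomorphism. Rectifiability does not imply this.

**Proposition 3.1 (A non-differentiable rectified flow).** *There is a rectifiable pair whose flow map $\Phi_t$ fails to be differentiable for every $t>0$.*

*Proof.* On $\mathbb S^1=\mathbb R/2\pi\mathbb Z$, let $X_0$ be uniform and $X_1=X_0+\frac12|\sin X_0|$. Then $X_t=\Phi_t(X_0)$ with $\Phi_t(x)=x+\frac t2|\sin x|$, a homeomorphism with slopes in $[\frac12,\frac32]$. The angular velocity field $\frac12|\sin\Phi_t^{-1}(x)|$ is jointly continuous and $1$-Lipschitz in $x$. Its flow is $\Phi_t$, which has a corner at $0$. ∎

The gap can be repaired by smoothing $v$, bounding the gradients of the smoothed flows uniformly, and passing to the limit [3, Section 8.1]. The argument below differentiates only in time and needs no such repair.

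### 3.2 Marginal Preservation via Recoupling

**Theorem 3.1 (Marginal preservation).** *If $(X_0,X_1)$ is rectifiable, then $Z_t\sim X_t$ for every $t\in[0,1]$.*

*Proof.* Put
$$w(t)=\min\{\mathbb E\|A-B\|^2:\ A\sim X_t,\ B\sim Z_t\}.$$
The minimum is attained, because the admissible joint laws form a weakly compact set and the cost is continuous. We have $w(0)=0$, and it suffices to show that $w\equiv0$.

**Stage 1: Recouple.** Fix $t$ and a minimizing pair $(A,B)$. Sample the path $X$. With fresh randomness, sample $Y_t$ from the conditional law of $B$ given $A=X_t$. Let $(Y_s)_{s\in[0,1]}$ be the ODE solution through $Y_t$ at time $t$.

Then $(X_t,Y_t)\sim(A,B)$. In particular $Y_t\sim Z_t$, and so $Y_s\sim Z_s$ for all $s$, since both follow the same ODE. Hence $g_t(s)=\mathbb E\|X_s-Y_s\|^2$ satisfies
$$g_t\ge w\ \text{ on }[0,1],\qquad g_t(t)=w(t). \tag{3}$$

**Stage 2: Differentiate.** Positions and velocities are bounded, so we may differentiate $g_t$ under the expectation, and $|g_t'|\le4(\pi+\sup\|v\|)$. Since $Y_t$ depends on the path $X$ only through $X_t$, we have $\mathbb E[\dot X_t\mid X_t,Y_t]=v_t(X_t)$. Therefore
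$$
\begin{aligned}
g_t'(t)&=2\,\mathbb E\langle X_t-Y_t,\ \dot X_t-v_t(Y_t)\rangle\\
&=2\,\mathbb E\langle X_t-Y_t,\ v_t(X_t)-v_t(Y_t)\rangle\ \le\ 2L\,w(t).
\end{aligned}\tag{4}
$$
By (3), $w=\min_t g_t$, so $w$ is Lipschitz. If $w$ is differentiable at $t\in(0,1)$, then $w'(t)=g_t'(t)$, because $g_t-w$ has a minimum at $t$. Thus $w'\le2Lw$ almost everywhere. The function $e^{-2Lt}w(t)$ is then nonincreasing, nonnegative and zero at $t=0$, so $w\equiv0$. ∎

### 3.3 Theoretical Guarantees of Spherical Reflow

Marginal preservation gives the cost contraction of [1, Theorems 3.2 and D.2]. The rate does not depend on it, so we defer its proof to Appendix B.1.

**Theorem 3.2 (Cost contraction).** *If $(X_0,X_1)$ is rectifiable and $\phi:[0,\infty)\to\mathbb R$ is convex and nondecreasing, then $\mathbb E\,\phi(d(Z_0,Z_1))\le\mathbb E\,\phi(d(X_0,X_1))$.*

The main theorem [1, Theorems 3.3 and D.4] now takes one calculation.

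**Theorem 3.3 (Straightening rate).** *Let $N\ge1$, and suppose that $(Z_0^k,Z_1^k)$ is rectifiable for $0\le k<N$. Then*
$$\sum_{k=0}^{N-1}\bigl[S(Z^{k+1})+V(Z_0^k,Z_1^k)\bigr]\le\mathbb E\,d(X_0,X_1)^2. \tag{5}$$
*In particular, the smallest summand is at most $\mathbb E\,d(X_0,X_1)^2/N$.*

*Proof.* For any rectifiable pair, use (1), the orthogonality of $\dot X_t-v_t(X_t)$ and $v_t(X_t)$ in $L^2$, and Theorem 3.1, in that order:
$$
\begin{aligned}
C(X_0,X_1)=\int_0^1\mathbb E\|\dot X_t\|^2dt
&=V(X_0,X_1)+\int_0^1\mathbb E\|v_t(X_t)\|^2dt\\
&=V(X_0,X_1)+\int_0^1\mathbb E\|v_t(Z_t)\|^2dt\\
&=V(X_0,X_1)+S(Z)+C(Z_0,Z_1).
\end{aligned}\tag{6}
$$
The $k$-th summand of (5) is therefore $C(Z_0^k,Z_1^k)-C(Z_0^{k+1},Z_1^{k+1})$. The sum telescopes to $C(X_0,X_1)-C(Z_0^N,Z_1^N)\le C(X_0,X_1)$. ∎

This completes the proof of the main theorem. Its hypotheses also have a stronger consequence, which we prove in Appendix B.2 without using marginal preservation.

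**Theorem 3.4 (Exact straightness after one round).** *If $(X_0,X_1)$ is rectifiable and $X_1$ is a Borel function of $X_0$, then $Z=X$ almost surely and $V(X_0,X_1)=S(Z)=0$. Consequently, under the hypotheses of Theorem 3.3, every summand of (5) with $k\ge1$ is zero.*

## 4 Toy Example: Opposite Rotations of the Circle

Fix $0<\alpha<\pi$. On $\mathbb R/2\pi\mathbb Z$, let $X_0$ be uniform, let $\sigma$ be an independent fair sign, and put $X_1=X_0+\sigma\alpha$. Then $X_t=X_0+t\sigma\alpha$ is uniform and independent of $\sigma$. Hence $v=0$ and $Z_t=X_0$.

This example shows why Stage 1 is needed. Under the original pairing, $\mathbb E\|X_t-Z_t\|^2=2-2\cos(t\alpha)$ is positive for $t>0$, although $w(t)=0$. It also shows that (5) can be an equality, since $V(X_0,X_1)=\alpha^2=C(X_0,X_1)$.

## 5 Conclusion

Once the interpolation and the flow are recoupled at each time, the spherical straightening rate follows from the Grönwall argument for ODE uniqueness and a telescoping sum. The recoupling step uses only the ambient inner product and bounded velocities. The proofs of Theorems 3.1–3.3 therefore apply equally to the products of spheres used for images and sequences.

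## References

[1] X. Jia, R. Xu, X. Wang, J. Wu and S. Fan. ReSFlow: Rectifying categorical flows on statistical manifolds for one-step generation. arXiv:2610.13225, 2026.

[2] X. Liu, C. Gong and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. ICLR, 2023. arXiv:2209.03003.

[3] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2nd edition, 2008.

[4] Flows, straight but not so fast: Exploring the design space of rectified flows in protein design. arXiv:2510.24732, 2025.

[5] A. Chambolle and J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.

[6] N. Shaul, U. Singer, I. Gat and Y. Lipman. Transition matching: Scalable and flexible generative modeling. arXiv:2506.23589, 2025.

[7] R. L. Dobrushin. Vlasov equations. *Functional Analysis and Its Applications*, 13:115–123, 1979.

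[8] D. Kwon, Y. Fan and K. Lee. Score-based generative modeling secretly minimizes the Wasserstein distance. arXiv:2212.06359, 2022.

[9] G. Cavagnari, G. Savaré and G. E. Sodini. Dissipative probability vector fields and generation of evolution semigroups in Wasserstein spaces. arXiv:2108.06729, 2021.

[10] V. Bansal, S. Roy, A. Rinaldo and P. Sarkar. On the convergence and straightness of rectified flow. arXiv:2410.14949, 2024.

[11] P. Tsimpos, D. Sharp and Y. Marzouk. One-shot generative flows: Existence and obstructions. arXiv:2604.15439, 2026.

[12] T. Pham, S. Roy, A. Rinaldo and P. Sarkar. Setting things straight: On the straightness and non-straightness of two-step rectified flow. arXiv:2610.36090, 2026.

## Appendix A: Related Work

The Euclidean forms of Theorems 3.1–3.3 are due to Liu, Gong and Liu [2]. So are identity (6), its telescoping, and the arguments for Theorem 3.2 and Proposition B.1. Reflow on manifolds and its cost reduction appear in [4], and the spherical statements are those of [1]. Our simplification concerns marginal preservation, the only step that is more than a direct calculation. The existing routes to it compare as follows.

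| Route | What it requires |
|---|---|
| Liu et al. [2] | The continuity equation and a cited theorem transferring uniqueness from the ODE to the PDE |
| Duality [1], [3, Section 8.1] | The weak continuity equation, a backward transport equation and, for Lipschitz fields, smoothing with uniform gradient bounds |
| Superposition [3, Theorem 8.2.1], as used in [5] | The continuity equation and a representation of its solutions by measures on path space |
| Wasserstein calculus [3, Theorem 8.4.7] | The continuity equation and a differentiation theorem for the Wasserstein distance along its solutions |
| Section 3.2 | One conditional draw and the derivative (4) |

Shaul et al. [6] also avoid the continuity equation. They recover the Euclidean marginal velocity as the small-step limit of a Markov chain, whereas our argument has no approximating process.

The closest antecedents of Section 3.2 are Grönwall estimates for transport distances, which go back to Dobrushin [7] and are used for generative models in [8]. The function $w$ is a squared Wasserstein distance, and Stage 1 is the standard gluing construction. Bounding a derivative by moving an optimal plan is the idea behind [3, Theorem 8.4.7], and such derivatives along random velocities are studied in [9]. Our observation is that rectified flow needs none of the surrounding theory. The interpolation already supplies differentiable paths, so the comparison function $g_t$ is explicit, and the definition of $v$ gives exactly the cancellation in (4).

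Straightness after one round is proved in Euclidean space in [10, 11, 12], under monotonicity or rotation conditions on the endpoint map. Theorem 3.4 uses the same principle, that injectivity of $X_0\mapsto X_t$ implies straightness. It obtains injectivity from rectifiability itself, by the classical short-time argument for characteristics of Burgers' equation.

## Appendix B: Supplementary Proofs

Nothing in this appendix is needed for Theorem 3.3. We recover the remaining theorems of [1, Appendix D] and prove Theorem 3.4.

### B.1 Transport-Cost Contraction

*Proof of Theorem 3.2.* Let $\theta=d(X_0,X_1)$. By (1) and (2), $\|v_t(X_t)\|\le\mathbb E[\theta\mid X_t]$. Hence
$$
\mathbb E\,\phi(d(Z_0,Z_1))\le\int_0^1\mathbb E\,\phi(\|v_t(Z_t)\|)\,dt\le\int_0^1\mathbb E\,\phi(\mathbb E[\theta\mid X_t])\,dt\le\mathbb E\,\phi(\theta).
$$
The first step bounds distance by length and applies Jensen's inequality in time. The second uses Theorem 3.1 and the monotonicity of $\phi$. The third is the conditional Jensen inequality. ∎

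### B.2 The Straightening Effect

**Proposition B.1 (Straight pairs; [1, Theorem D.3]).** *For a rectifiable pair, the following are equivalent:*

1. $C(Z_0,Z_1)=C(X_0,X_1)$.
2. $(Z_0,Z_1)=(X_0,X_1)$ *almost surely.*
3. $Z=X$ *almost surely.*
4. $V(X_0,X_1)=0$.

*Proof.* Clearly $3\Rightarrow2\Rightarrow1$, and (6) gives $1\Rightarrow4$. If $V(X_0,X_1)=0$, then almost surely the continuous function $t\mapsto\dot X_t-v_t(X_t)$ vanishes. So $X$ solves the same initial value problem as $Z$, which proves $4\Rightarrow3$. ∎

*Proof of Theorem 3.4.* Call a time $s$ *good* if $\dot X_s$ is almost surely a Borel function of $X_s$. By (2), this is equivalent to $\dot X_s=v_s(X_s)$ almost surely. Time $0$ is good by hypothesis. We show that goodness propagates by steps of a fixed size.

Define
$$\Gamma(h,x,u)=\cos(h\|u\|)\,x+\frac{\sin(h\|u\|)}{\|u\|}\,u .$$
Both coefficients are everywhere convergent power series in $h$ and $\|u\|^2$, so $\Gamma$ is smooth on $\mathbb R\times\mathbb R^K\times\mathbb R^K$. Since $X$ moves along a great circle at constant speed,
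$$X_{s+h}=\Gamma(h,X_s,\dot X_s),\qquad \dot X_{s+h}=\partial_h\Gamma(h,X_s,\dot X_s). \tag{7}$$

The field $v$ is bounded and $L$-Lipschitz. Hence there is $\Lambda\ge1$ such that $x\mapsto\partial_h\Gamma(h,x,v_s(x))$ is $\Lambda$-Lipschitz on $M$ for all $h,s\in[0,1]$. Fix $0\le h\le\min\{1/(2\Lambda),1-s\}$ and put $G(x)=\Gamma(h,x,v_s(x))$. Integrating from $\Gamma(0,x,u)=x$ gives
$$\|G(x)-G(y)\|\ge(1-\Lambda h)\|x-y\|\ge\tfrac12\|x-y\|,$$
so $G$ has a continuous inverse on its compact image.

If $s$ is good, (7) gives $X_s=G^{-1}(X_{s+h})$ and expresses $\dot X_{s+h}$ as a function of $X_s$. Thus $s+h$ is good. By induction, every time in $[0,1]$ is good, so $V(X_0,X_1)=0$. The implication $4\Rightarrow3$ above gives $Z=X$, and then $S(Z)=0$ by (1).

Finally, for $k\ge1$ the endpoint $Z_1^k$ is a continuous function of $Z_0^k$, so the result applies to $(Z_0^k,Z_1^k)$. ∎

### B.3 Marginal Preservation for General Processes

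Theorem D.1 of [1] states marginal preservation for any process with $C^1$ paths whose field $v$ is continuous and satisfies (2). Its proof differentiates under an expectation, which tacitly requires some integrability. Finite expected length is enough, and the statement is false if no condition is imposed.

**Proposition B.2.** *For such a process, $Z_t\sim X_t$ for all $t$ provided $\mathbb E\int_0^1\|\dot X_t\|\,dt<\infty$. This proviso cannot be omitted.*

*Proof.* Let $m(t)=\mathbb E\|\dot X_t\|$, and keep Stage 1 unchanged. On any interval $[a,b]$, each $g_t$ changes by at most $4\int_a^b(m(s)+\sup\|v\|)\,ds$. The same holds for $w=\min_tg_t$, so $w$ is absolutely continuous.

At a Lebesgue point $t$ of $m$, the quotients $Q_h=(X_{t+h}-X_t)/h$ converge to $\dot X_t$ almost surely, and $\limsup_{h\to0}\mathbb E\|Q_h\|\le m(t)$. Fatou's lemma, applied to $\|Q_h\|+\|\dot X_t\|-\|Q_h-\dot X_t\|$, gives convergence in $L^1$. This justifies (4) for almost every $t$, and the proof ends as before.

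For the counterexample, let $c$ be the Cantor function and $F_0=0$. For $n\ge1$, choose a smooth nondecreasing $F_n$ with $F_n(0)=0$ whose derivative is supported in the $2^{n-1}$ open intervals removed at stage $n$ of the Cantor construction, with integral $2^{1-n}$ over each. Then $F_n(1)=1$ for $n\ge1$, and $|F_n-c|\le2^{1-n}$ for $n\ge0$. Hence $a_n=2^{n-3}(F_n-F_{n-1})$ satisfies $|a_n|\le\frac34$.

Let $U$ be uniform on $\mathbb R/2\pi\mathbb Z$, and let $J$ be independent of $U$ with $\mathbb P(J=n)=2^{-n}$ for $n\ge1$. The equation
$$X_t+a_J(t)\sin X_t=U$$
defines a process with smooth paths. Given $J=n$, the density of $X_t$ is $(1+a_n(t)\cos x)/2\pi$, and density times angular velocity is $-a_n'(t)\sin x/2\pi$.

For each fixed $t$, at most one $F_n'(t)$ is nonzero. So $\dot X_t$ is a bounded random variable, and $\sum_n2^{-n}a_n'(t)$ telescopes to $0$. It follows that $v=0$, and $Z_1=X_0=U$ is uniform. But $X_1$ has density $(1+\frac18\cos x)/2\pi$. ∎

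## Appendix C: Limitations

Our hypotheses are those of [1], and they concern the exact velocity field, not a learned one. The superposition principle reaches rougher fields than our argument does. For fields that are $C^1$ in space, the duality argument needs no smoothing and is also short.

Rectifiability is a strong assumption. It makes $Z_0\mapsto Z_1$ injective, so it excludes transport from a nonatomic prior to exactly one-hot targets. Theorem 3.4 shows that assuming it for the second pair already forces that pair to be straight. We do not claim that one round suffices without this assumption, and in Euclidean space one round can fail [12].
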